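# A Characterization of Coherent Procedures for Compatible Priors in Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Priors for Bayesian model comparison are often derived from one prior on a full model, by projection or by conditioning. We determine all procedures that do this coherently in the following sense. A procedure must accept every proper prior on every regular exponential family, and return a proper prior on each affine submodel. It must be invariant, coherent across nested submodels, and smooth. It must send mixtures to mixtures, and alter neither a prior already concentrated on the submodel nor the prior of an independent nuisance parameter. We prove that these procedures form a one-parameter family: weight the prior by $e^{-tD}$, where $D$ is the Kullback–Leibler divergence to the submodel and $t\ge0$, and then apply the Kullback–Leibler projection. Pure projection is the only member that does not depend on the sample size. For priors with continuous densities, every other member converges on compact sets to Jeffreys conditioning as the sample grows. No member is nuisance-coherent in full generality, and none extends to all curved submodels. For linear models with a zero-mean conjugate $g$-prior we compute the derived priors and show that all of them exhibit the information paradox.

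*Key words and phrases:* Bayes factor, compatible prior, exponential family, $g$-prior, invariance, Jeffreys conditioning, Kullback–Leibler projection, nested model.

## 1. Introduction

A Bayes factor needs a prior under each of the models being compared, and its dependence on these priors persists in large samples. When there are many submodels, a practical course is to elicit one prior under the full model and obtain the others by a rule. Dawid and Lauritzen (2001) discuss such *compatible* priors in general. The main rules are marginalization, usual conditioning (UC), their own Jeffreys conditioning (JC), and the Kullback–Leibler (KL) projection of McCulloch and Rossi (1992); see also Roverato and Consonni (2004). In objective Bayesian analysis similar concerns motivate the expected posterior priors of Pérez and Berger (2002) and the criteria of Bayarri et al. (2012). Consonni et al. (2018) give a survey.

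Consonni and Veronese (2008), henceforth CV, proposed criteria for the rule itself. Besides invariance, they asked whether a submodel receives the same prior directly and through an intermediate model (*nested-coherence*), and whether the rule commutes with integrating out a nuisance parameter (*nuisance-coherence*). None of the four rules was fully satisfactory. Marginalization and UC are not invariant, JC can return an improper prior, and KL projection is not nuisance-coherent. Their comparison leaves two questions open. Which procedures satisfy requirements of this kind? And is there any reason, beyond convention, to consider projection and conditioning in the first place?

We answer these questions for procedures that apply to all proper priors on all regular exponential families. We impose five requirements, none of which mentions a divergence, a metric or an optimization. Theorem 1 shows that their solutions are exactly the *tilted projections*

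$$
\pi^{t}(A)\;\propto\;\int \mathbf 1\{\tau(\theta)\in A\}\,e^{-tD(\theta)}\,\pi(d\theta),\qquad 0\le t<\infty. \tag{1}
$$

Here $\tau(\theta)$ is the KL projection of $\theta$ on the submodel, $D(\theta)$ is the minimized divergence, and $t$ is the same for all models. KL projection is the case $t=0$, and JC is the limit as $t\to\infty$, in the sense of Proposition 3. Thus the two invariant rules in CV's list are the ends of a single family, and that family contains every solution.

Several lines of earlier work are related. Čencov (1982) characterized the Fisher metric by invariance. Shore and Johnson (1980), Csiszár (1991) and Trésor, van de Laar and de Vries (2026) derive divergence minimization from axioms, and Csiszár's transitivity is an analogue of nested-coherence. Their rules select one element of a constraint set. Ours act on priors, and are free to move, spread and reweight prior mass. In the theory of belief revision, projection corresponds to the *imaging* of Lewis (1976). Gärdenfors (1982) characterized general imaging by the preservation of mixtures with their weights, and Rens and Meyer (2017) define distance-weighted rules that include both imaging and conditioning.

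Both ingredients of (1) are familiar. Weighting a prior by its distance from a constraint set is used by Duan et al. (2020) and Presman and Xu (2023), and Duan, Cho and Yin (2026) relax projected priors. Bungert and Wacker (2020) and Trésor and Lukashchuk (2025) define conditioning on null sets from a given metric, the latter as a limit of exponential weights. In these works the distance is an input. To our knowledge, the characterization of (1) is new.

Section 2 introduces the setting. Section 3 states the requirements and the main theorem, relates (1) to JC, and gives two impossibility results. Section 4 treats linear models, and Section 5 discusses the scope of the results. The longer proofs are in the Appendix.

## 2. Submodels and Procedures

### 2.1 A Preliminary Example

Let $y\sim \mathrm N_2((\lambda,\phi)^T,I)$, with submodel $\phi=0$. Give $(\lambda,\phi)$ a centered normal prior with unit variances and correlation $\rho$. Projection assigns $\lambda$ the prior $\mathrm N(0,1)$, while conditioning assigns $\mathrm N(0,1-\rho^2)$. Here $\tau(\lambda,\phi)=(\lambda,0)$ and $D=\phi^2/2$, so (1) gives

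$$
\lambda\sim \mathrm N\Big(0,\;1-\frac{t}{1+t}\,\rho^2\Big).
$$

This is the marginal of $\lambda$ after $t$ imaginary observations of $\phi$, all equal to zero. The constant $t$ thus measures how far adopting the submodel is treated as evidence in its favor.

### 2.2 Nested Exponential Families

By a *model* $\mathcal M$ we mean a regular exponential family in minimal form,

$$
f(y|\theta)=\exp\{\theta^TS(y)-\psi(\theta)\},
$$

whose natural parameter space $\Theta\subset\mathbb R^m$, $m\ge1$, is open. We identify $\mathcal M$ with $\Theta$. A *submodel* $\mathcal M^*$ is a nonempty intersection of $\Theta$ with an affine subspace of dimension at least one. The parallel linear subspace $V$ is its *direction space*. A submodel is itself a model. The setting covers variable selection in normal linear, logistic and Poisson regression, as well as log-linear and undirected Gaussian graphical models.

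We use some standard facts (Barndorff-Nielsen, 1978; Brown, 1986). The mean map $\mu=\nabla\psi$ is a diffeomorphism of $\Theta$ onto an open convex set, and $\nabla^2\psi$ is the Fisher information. The divergence

$$
KL(\theta,\theta')=E_\theta\log\{f(y|\theta)/f(y|\theta')\}
$$

is strictly convex as a function of $\mu(\theta)$, with gradient $\theta-\theta'$. For each $\theta$ there is a unique $\tau(\theta)\in\mathcal M^*$ such that

$$
v^T\{\mu(\tau(\theta))-\mu(\theta)\}=0\quad\text{for all }v\in V. \tag{2}
$$

With $D(\theta)=KL(\theta,\tau(\theta))$, the Pythagorean identity holds:

$$
KL(\theta,\theta')=D(\theta)+KL(\tau(\theta),\theta'),\qquad \theta'\in\mathcal M^*. \tag{3}
$$

A *prior* is a Borel probability measure, and $\varepsilon_\theta$ is the unit mass at $\theta$. A *procedure* $\Phi$ assigns a prior $\Phi_{\mathcal M,\mathcal M^*}(\pi)$ on $\mathcal M^*$ to every model $\mathcal M$, submodel $\mathcal M^*$ and prior $\pi$ on $\mathcal M$. We drop the subscripts when they are clear. The procedure (1) is denoted by $\Phi^t$.

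## 3. Coherent Procedures

### 3.1 The Requirements

We call a procedure *coherent* if it satisfies the following five conditions.

**(A1) Invariance.** Suppose that a fixed affine bijection carries the law of the canonical statistic of $\mathcal M$ under each $\theta$ to that of $\mathcal M'$ under $\gamma(\theta)$, where $\gamma:\Theta\to\Theta'$ is an affine bijection. Then

$$
\Phi_{\mathcal M',\gamma(\mathcal M^*)}(\pi\circ\gamma^{-1})=\Phi_{\mathcal M,\mathcal M^*}(\pi)\circ\gamma^{-1}.
$$

Thus the result is unaffected by the choice of coordinates or by reduction to a sufficient statistic.

**(A2) Nested-coherence.** If $\mathcal M^{**}\subset\mathcal M^*\subset\mathcal M$, then

$$
\Phi_{\mathcal M,\mathcal M^{**}}=\Phi_{\mathcal M^*,\mathcal M^{**}}\circ\Phi_{\mathcal M,\mathcal M^*}.
$$

Moreover, $\Phi_{\mathcal M,\mathcal M^*}(\pi)=\pi$ whenever $\pi(\mathcal M^*)=1$.

The first part is CV's criterion. We add the second so that an analyst who already believes the submodel keeps the same prior.

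**(A3) Weak nuisance-coherence.** Let $\mathcal M=\mathcal M_1\times\mathcal M_2$ consist of two independent experiments with parameters $\delta$ and $\phi$, and let $\mathcal M^*=\{\phi=\phi_0\}$. If $\pi=\pi_1\otimes\pi_2$, the derived prior of $\delta$ is $\pi_1$.

This is CV's criterion, expressed in terms of priors, for a nuisance parameter unrelated to $\phi$ in both likelihood and prior. All four classical rules satisfy it wherever they are defined. Proposition 5 explains why the unrestricted criterion cannot be used.

**(A4) Mixture-coherence.** For all priors $\pi_1,\pi_2$ and every $0<p<1$, there is $0<q<1$ such that

$$
\Phi(p\pi_1+(1-p)\pi_2)=q\,\Phi(\pi_1)+(1-q)\,\Phi(\pi_2).
$$

An analyst undecided between two priors is then undecided between the two derived priors. The weight $q$ may depend on everything else. Projection leaves the weight unchanged, whereas conditioning updates it.

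**(A5) Regularity.** The map $\pi\mapsto\Phi_{\mathcal M,\mathcal M^*}(\pi)$ is weakly continuous. For every bounded, continuously differentiable $h$ on $\Theta$, the expectation of $h$ under $\Phi_{\mathcal M,\Theta\cap A}(\frac12\varepsilon_\theta+\frac12\varepsilon_{\theta'})$ is continuously differentiable in $(\theta,\theta',A)$. Here $A$ ranges over the affine subspaces of a given dimension that meet $\Theta$.

### 3.2 The Characterization

**Theorem 1.** *A procedure, defined for all models, submodels and priors as in Section 2.2, satisfies* (A1)–(A5) *if and only if it equals $\Phi^t$ for some $t\in[0,\infty)$. The constant $t$ is unique.*

*Proof.* See the Appendix. ∎

In particular, exact KL projection is nested-coherent in exponential families, as follows from (3). The failure reported in CV (Section 4.1.3) concerns their conjugate approximation to it.

The main step is the following result, which does not use (A3).

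**Proposition 2.** *Under* (A1), (A2), (A4) *and* (A5), *the prior $\Phi_{\mathcal M,\mathcal M^*}(\pi)$ depends on $\pi$ only through the joint distribution of $(\tau(\theta),D(\theta))$.*

*Proof.* See the Appendix. ∎

The argument has three stages. Mixture-coherence represents the procedure by a kernel. Invariance and nested-coherence force this kernel to act, to first order near the submodel, as orthogonal projection in the Fisher metric. Finally, every parameter value lies on an intermediate submodel, so the first-order statement becomes a differential equation on the whole parameter space. Integrating it gives Proposition 2.

### 3.3 Projection and Conditioning

Let $j$ and $j^*$ be the Jeffreys densities of $\mathcal M$ and $\mathcal M^*$. If $\pi$ has a continuous density, Jeffreys conditioning gives the possibly infinite measure $\pi^{\mathrm{JC}}$ on $\mathcal M^*$ with density proportional to $\pi j^*/j$.

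**Proposition 3.** *Let $\pi$ have a continuous density, and let $C\subset\mathcal M^*$ be compact with $\pi^{\mathrm{JC}}(C)>0$. Then $\pi^t(\cdot\,|C)\to\pi^{\mathrm{JC}}(\cdot\,|C)$ in total variation as $t\to\infty$.*

*Proof.* See the Appendix. ∎

If $\pi$ has compact support, one can take $C=\tau(\operatorname{supp}\pi)$, and no conditioning is needed.

**Corollary 4.** *Let $\Phi$ be coherent, and apply it to the model of $n$ independent replicates from $\mathcal M$.*

(i) *The derived priors are free of $n$, for all models, submodels and priors, if and only if $\Phi$ is KL projection.*

(ii) *Otherwise they converge to Jeffreys conditioning as $n\to\infty$, under the assumptions and in the sense of Proposition 3.*

*Proof.* Replication preserves $\tau$ and multiplies $D$ by $n$, so $\Phi^t$ returns $\pi^{nt}$. If $t>0$, this depends on $n$ for any two-point prior whose atoms have different values of both $\tau$ and $D$. Part (ii) is Proposition 3. ∎

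The limit need not be proper. Consider a $2\times2$ multinomial table with a Dirichlet$(\alpha_{ij})$ prior, and the submodel of independence with margins $(r_i)$ and $(c_j)$. Procedure (1) weights each table of probabilities by the exponential of $-nt$ times its mutual information, and retains its margins. The JC density is proportional to

$$
\prod_i r_i^{\alpha_{i+}-3/2}\prod_j c_j^{\alpha_{+j}-3/2}.
$$

This is improper when $\alpha_{ij}=1/4$ for all $i,j$, although every $\pi^t$ is proper.

### 3.4 Two Limits to Coherence

CV call a procedure nuisance-coherent if the marginal distribution of $y$ under the submodel is the same whether a nuisance parameter is integrated out before or after the procedure is applied. A standard form of the Borel–Kolmogorov paradox shows that this conflicts with invariance.

**Proposition 5.** *No rule that is invariant to reparametrization is nuisance-coherent for every parametrization of a problem, even if it is required to handle only the normal model with a conjugate prior.*

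*Proof.* Let $y_1,\dots,y_n$ be independent $\mathrm N(\beta,\sigma^2)$, with $\beta|\sigma^2\sim\mathrm N(0,g\sigma^2/n)$ and $\sigma^2\sim\mathrm{IGa}(d/2,a/2)$. The submodel $\beta=0$ is $\phi=0$ both for $\phi=\beta$ and for $\phi=\beta/\sigma$, and in each case $\sigma^2$ is a nuisance parameter.

After $\sigma^2$ is integrated out, the submodel consists of one distribution, the mixture of $\mathrm N(0,\sigma^2I)$ over $\pi(\sigma^2|\phi=0)$. Its density is proportional to $(a+y^Ty)^{-(n+d+1)/2}$ in the first case and to $(a+y^Ty)^{-(n+d)/2}$ in the second. One derived prior cannot produce both. ∎

The restriction to affine submodels cannot be removed either.

**Proposition 6.** *Let $\Phi$ be coherent. Let $\mathcal C\ne\Theta$ be a Borel subset of $\Theta$ containing submodels $\mathcal M_1,\dots,\mathcal M_J$ whose direction spaces together span $\mathbb R^m$. Then there are no maps $\Phi_{\mathcal M,\mathcal C}$ and $\Phi_{\mathcal C,\mathcal M_i}$, defined on all priors, for which* (A2) *holds along the chains $\mathcal M_i\subset\mathcal C\subset\mathcal M$.*

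*Proof.* Suppose there are. Take $\theta\notin\mathcal C$ and put $\nu=\Phi_{\mathcal M,\mathcal C}(\varepsilon_\theta)$. Let $\tau_i$ be the projection on $\mathcal M_i$. Since $\Phi_{\mathcal M,\mathcal C}(\nu)=\nu$,

$$
\Phi_{\mathcal M,\mathcal M_i}(\nu)=\Phi_{\mathcal C,\mathcal M_i}(\nu)=\Phi_{\mathcal M,\mathcal M_i}(\varepsilon_\theta)=\varepsilon_{\tau_i(\theta)}.
$$

The weight in (1) is positive, so $\tau_i(\theta')=\tau_i(\theta)$ for all $i$ and $\nu$-almost all $\theta'$. By (2), $\mu(\theta')=\mu(\theta)$. Hence $\nu=\varepsilon_\theta$, which contradicts $\nu(\mathcal C)=1$. ∎

For example, in a regression with three coefficients and known variance, the smooth constraint $\beta_3=\beta_1\beta_2$ contains the lines $(x,0,0)$, $(0,x,0)$ and $(x,1,x)$. No coherent procedure extends to it.

## 4. Linear Models

Let $y\sim\mathrm N(X\beta,\sigma^2I)$, where $X$ is $n\times p$ of rank $p$. This is a model in our sense, with natural parameter $(\beta/\sigma^2,-1/(2\sigma^2))$. Let $\mathcal M_k$ retain the $p_k$ columns $X_k$, and let $P$ and $P_k$ be the orthogonal projections on the column spaces of $X$ and $X_k$.

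As in CV, write $\mathrm{NIGa}(b,\Omega,d,a)$ for the prior $\beta|\sigma^2\sim\mathrm N(b,\sigma^2\Omega)$, $\sigma^2\sim\mathrm{IGa}(d/2,a/2)$. Under the full model we take $\Omega=g(X^TX)^{-1}$, with $g,d,a>0$.

### 4.1 Priors for Submodels

The projection on $\mathcal M_k$ is (CV, Section 4.1.3)

$$
\beta_k^\perp=(X_k^TX_k)^{-1}X_k^TX\beta,\qquad \sigma_k^{2\perp}=z\sigma^2,\qquad z=1+\frac{\|(P-P_k)X\beta\|^2}{n\sigma^2}.
$$

Substitution in the divergence between two normal laws gives $D=(n/2)\log z$. So every coherent procedure maps $\sigma^2$ to $z\sigma^2$, and the procedures differ only in the weight $z^{-nt/2}$.

**Proposition 7.** *Let $r=p-p_k\ge1$, and suppose that the omitted coefficients have prior mean zero, so that $Xb=X_kb_k$. The prior derived by $\Phi^t$ is*

$$
\int_1^\infty \mathrm{NIGa}\big(b_k,\,(g/z)(X_k^TX_k)^{-1},\,d,\,az\big)\,H_t(dz),
$$

*where $H_t$ has density proportional to $(z-1)^{r/2-1}e^{-n(z-1)/(2g)}z^{-nt/2}$.*

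*Proof.* Given $\sigma^2$, the vectors $P_kX\beta$ and $(P-P_k)X\beta$ are independent and normal, and the second has mean zero. Hence $n(z-1)/g\sim\chi^2_r$, independently of

$$
(\beta_k^\perp,\sigma^2)\sim\mathrm{NIGa}(b_k,g(X_k^TX_k)^{-1},d,a).
$$

The weight changes only the law of $z$, which becomes $H_t$. It remains to rescale the variance by $z$. ∎

As $t\to\infty$, $H_t$ concentrates at $1$. The limit is the standard practice of using the same $g$, $d$ and $a$ under every submodel.

### 4.2 Information Paradox

With standard $g$-priors, the Bayes factor against the null model stays bounded however strong the regression signal is (Liang et al., 2008). CV observed that UC removes this paradox when $b=0$. Theorem 1 lets us check whether any coherent procedure does so.

**Proposition 8.** *Let $b=0$, and fix $n,X,g,d,a$. Under every coherent procedure, the Bayes factor between any two of the models $\mathcal M_k$, the full model included, is a bounded function of $y$.*

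*Proof.* Put $\Sigma_z=zI+gP_k$, with $z=1$ for the full model. By Proposition 7, the marginal density of $y$ under $\mathcal M_k$ is

$$
c\int|\Sigma_z|^{-1/2}(a+y^T\Sigma_z^{-1}y)^{-(n+d)/2}H_t(dz),
$$

where $c$ depends only on $n,d,a$. We have $I\le\Sigma_z\le(z+g)I$. The ratio of the integrand to $(a+y^Ty)^{-(n+d)/2}$ therefore lies between $(z+g)^{-n/2}$ and $(z+g)^{(n+d)/2}$. Since $H_t$ has all moments, each marginal density lies between two positive multiples of $(a+y^Ty)^{-(n+d)/2}$. ∎

An analyst who accepts (A1)–(A5) must therefore address the paradox through the prior on the full model.

## 5. Discussion

Under (A1)–(A5), choosing a procedure for compatible priors amounts to choosing one number. The derived priors are easy to simulate: draw $\theta$ from $\pi$, accept it with probability $e^{-tD(\theta)}$, and return $\tau(\theta)$. The requirements do not determine $t$. The example of Section 2.1 suggests eliciting it as the size of an imaginary experiment relative to the actual one.

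The theorem concerns general-purpose procedures, and its proof embeds the given model in larger exponential families. A rule designed for a narrower class can escape it. For instance, the map $(\beta,\sigma^2)\mapsto(\beta_k^\perp,\sigma^2)$ is nested-coherent for variable selection, but by Theorem 1 it is not the restriction of a coherent procedure.

We also require a procedure to accept all priors, including point masses. This is why JC appears as a limit and not as a member, and why its use on curved submodels does not contradict Proposition 6. We do not know whether (A3) follows from the other four requirements, or whether differentiability in (A5) can be weakened to continuity.

## Appendix

Lemmas A.1, A.2 and A.4 assume (A1), (A2), (A4) and (A5). We write $C^1_b$ for the bounded, continuously differentiable functions; their derivatives need not be bounded. For a kernel $K$, put $Kh(\theta)=\int h\,dK(\theta,\cdot)$ and $\pi K=\int K(\theta,\cdot)\,\pi(d\theta)$.

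**Lemma A.1.** *For each $\mathcal M^*\subset\mathcal M$ there is a unique kernel $K=K_{\mathcal M,\mathcal M^*}$, with positive and bounded total mass, such that $\Phi(\pi)\propto\pi K$ for all $\pi$ and $K(\theta,\cdot)=\varepsilon_\theta$ for $\theta\in\mathcal M^*$. It maps $C^1_b(\mathcal M^*)$ into $C^1_b(\mathcal M)$. These kernels commute with the maps $\gamma$ in* (A1), *and*

$$
K_{\mathcal M,\mathcal M^{**}}=K_{\mathcal M,\mathcal M^*}K_{\mathcal M^*,\mathcal M^{**}}. \tag{4}
$$

*Proof.* Extend $\Phi$ to nonzero finite measures by normalizing them first, and fix such a measure $\pi$. Let $\nu$ be a nonzero finite measure on $\mathcal M^*$, not proportional to $\Phi(\pi)$. By (A2) and (A4), there is a unique $w(\pi,\nu)>0$ with

$$
\Phi(\pi+\nu)\propto w(\pi,\nu)\Phi(\pi)+\nu.
$$

Suppose that $\Phi(\pi),\nu_1,\nu_2$ are linearly independent. Then $\Phi(\pi+\nu_1+\nu_2)$ is proportional to $w(\pi,\nu_1+\nu_2)\Phi(\pi)+\nu_1+\nu_2$. By (A4) it is also a positive combination of $w(\pi,\nu_1)\Phi(\pi)+\nu_1$ and $\nu_2$. Comparing coefficients, and using symmetry, we get

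$$
w(\pi,\nu_1)=w(\pi,\nu_1+\nu_2)=w(\pi,\nu_2).
$$

Any two admissible $\nu$ can be compared in this way with a common point mass. So $w(\pi,\nu)=w(\pi)$ does not depend on $\nu$. With $T\pi=w(\pi)\Phi(\pi)$ we have

$$
\Phi(\pi+\nu)\propto T\pi+\nu\quad\text{for every finite measure }\nu\text{ on }\mathcal M^*. \tag{5}
$$

Relation (5) determines $T\pi$. In particular, $T\pi=\pi$ if $\pi$ is concentrated on $\mathcal M^*$.

Given $\pi_1,\pi_2$, choose distinct $x_1,x_2\in\mathcal M^*$ that are not atoms of $T\pi_1$, $T\pi_2$ or $T(\pi_1+\pi_2)$. By (5) and (A4),

$$
T(\pi_1+\pi_2)+\varepsilon_{x_1}+\varepsilon_{x_2}=c_1(T\pi_1+\varepsilon_{x_1})+c_2(T\pi_2+\varepsilon_{x_2}).
$$

The masses at $x_1,x_2$ give $c_1=c_2=1$. Thus $T$ is additive, and being positive it is also positively homogeneous. Put $K(\theta,\cdot)=T\varepsilon_\theta$. Its mass is bounded: if $w(\varepsilon_{\theta_i})\ge4^i$ for all $i$, then $w(\sum_i2^{-i}\varepsilon_{\theta_i})$ would be infinite.

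For a prior $\pi$, a point $x\in\mathcal M^*$ and $h\in C^1_b(\mathcal M)$, let $F$ and $G$ be the expectations of $h$ under $\Phi(\pi+\varepsilon_x)$ and $\Phi(\pi)$. If $h(x)\ne G$, then (5) gives

$$
w(\pi)=\frac{h(x)-F}{F-G}.
$$

Suitable $h$ and $x$ can be fixed in a neighborhood of any given prior. By (A5), $w$ is weakly continuous and $\theta\mapsto w(\varepsilon_\theta)$ is $C^1$. The equality $T\pi=\pi K$ now extends from finitely supported priors to all priors by weak continuity. Every $h\in C^1_b(\mathcal M^*)$ has the extension $h\circ\tau\in C^1_b(\mathcal M)$, so (A5) also gives $Kh\in C^1_b(\mathcal M)$.

Any kernel with the first two properties in the statement satisfies (5), which proves uniqueness. Invariance and (4) follow from uniqueness, (A1) and (A2). ∎

By (4), $K_{\mathcal M,\mathcal M^{**}}(\theta,\cdot)=K_{\mathcal M^*,\mathcal M^{**}}(\theta,\cdot)$ for $\theta\in\mathcal M^*$. Hence *the kernel does not change when the full model is enlarged*.

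**Lemma A.2.** *Fix $\theta\in\mathcal M$, and let $\mathcal M^*$ be the submodel through $\theta$ with direction space $V$. There are a unique linear functional $\alpha_V$ on $\mathbb R^m$, vanishing on $V$, and a unique linear projection $\Pi_V$ of $\mathbb R^m$ onto $V$ such that*

$$
\partial_u(Kh)(\theta)=\alpha_V(u)\,h(\theta)+\partial_{\Pi_Vu}h(\theta),\qquad u\in\mathbb R^m,\ h\in C^1_b(\mathcal M^*). \tag{6}
$$

*The projection $\Pi_V$ is continuous in $V$, and for $V\subset V'$,*

$$
\Pi_V=\Pi_V\Pi_{V'},\qquad \alpha_V=\alpha_{V'}+\alpha_V\circ\Pi_{V'}. \tag{7}
$$

*Proof.* If $h\ge0$ and $h(\theta)=0$, then $Kh$ has a minimum at $\theta$, so the left side of (6) vanishes.

Next suppose only that $h$ and its gradient vanish at $\theta$. Put $\rho(x)=|x-\theta|^2/(1+|x-\theta|^2)$ and $\bar h=(h^2+\rho^2)^{1/2}$. Then $\bar h\in C^1_b$, because $\bar h(x)=o(|x-\theta|)$ and $|\nabla\bar h|\le|\nabla h|+|\nabla\rho|$ away from $\theta$. Both $\bar h$ and $\bar h+h$ are nonnegative and vanish at $\theta$, so the left side of (6) again vanishes for $h$.

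That side is therefore a linear function of the value and gradient of $h$ at $\theta$. It is also linear in $u$, which gives (6). Since $Kh=h$ on $\mathcal M^*$, we have $\alpha_V(u)=0$ and $\Pi_Vu=u$ for $u\in V$. From (6), $\partial_u(Kh/K1)(\theta)=\partial_{\Pi_Vu}h(\theta)$, so continuity in $V$ follows from (A5). Differentiating (4) gives (7). ∎

The next lemma is purely geometric. Extracting a bilinear form in this way goes back to Birkhoff and von Neumann (1936). We use the fundamental theorem of projective geometry: a bijection between real projective spaces of the same finite dimension, at least two, that maps lines onto lines is induced by a linear isomorphism (Artin, 1957, Chapter II).

**Lemma A.3.** *Let $W$ be a real vector space with $3\le\dim W<\infty$. For each nonzero subspace $V$ let $\Pi_V$ be a projection onto $V$, continuous in $V$, with $\Pi_V=\Pi_V\Pi_{V'}$ for $V\subset V'$. Then there is a bilinear form $B$ such that, for $v\ne0$,*

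$$
\Pi_{\mathbb Rv}u=0\iff B(u,v)=0 .
$$

*Proof.* Write $\Pi_{\mathbb Rv}u=\ell_v(u)v$, so that $\ell_v(v)=1$. Then $F([v])=[\ell_v]$ is a continuous map from the projective space of $W$ to that of its dual. If $v\in V$, then $\ell_v$ annihilates $\ker\Pi_V$. Taking $\dim V=2$ shows that $F$ maps each projective line into a line.

We claim that $F$ is injective. By restriction to a subspace, it suffices to treat $\dim W=3$. The identity $\ell_v(v)=1$ has two consequences:

(i) $F$ is not constant on any line, since a functional has a nonzero null vector in each two-dimensional subspace.

(ii) The image of $F$ is not contained in a line, since otherwise all the $\ell_v$ would have a common nonzero null vector.

Suppose that $F(p)=F(p')$ for distinct points $p,p'$. By (i) and continuity, there is a point $x$ off the line $pp'$ with $F(x)\ne F(p)$. The lines $A=xp$ and $A'=xp'$ are both mapped into the line $\Lambda$ through $F(x)$ and $F(p)$. The set $O=\{y:F(y)\notin\Lambda\}$ is open, and it is nonempty by (ii).

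If $q\in A\setminus\{x\}$, $q'\in A'$ and the line $qq'$ meets $O$, then $F(q)=F(q')$; otherwise that whole line would be mapped into $\Lambda$. Now fix $q_0\in A\setminus\{x\}$ and $y\in O$, and let $q'$ be the point where $q_0y$ meets $A'$. For all $q\in A$ near $q_0$, the line $qq'$ meets $O$, so $F(q)=F(q')$. Thus $F$ is locally constant on the connected set $A\setminus\{x\}$. By continuity it is constant on $A$, contrary to (i). This proves the claim.

A continuous injection between compact connected manifolds of the same dimension, without boundary, is onto. Hence $F$ is a bijection and maps lines onto lines. It is therefore induced by a linear map $v\mapsto B(\cdot,v)$. ∎

**Lemma A.4.** *In Lemma A.2, $\alpha_V=0$, and $\Pi_V$ is the orthogonal projection for the Fisher information at $\theta$.*

*Proof.* All probabilities are computed under $\theta$. Identify $u\in\mathbb R^m$ with the random variable $u^TS$, modulo additive constants. The Fisher inner product is then the covariance.

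*Step 1: enlarging the model.* Extend the sample space by independent randomization. Let $W$ be spanned, modulo constants, by

- the components of $S$;
- finitely many Laplace variables, independent of $S$ and of each other;
- finitely many arbitrary bounded variables.

The set $\{u\in W:Ee^u<\infty\}$ is open. So $W$ generates a model, which contains a submodel equivalent to $\mathcal M$ under (A1). By Lemma A.1, this enlargement does not change $\alpha_V(u)$ or $\Pi_Vu$. Moreover, $\ell_v(u)$ and $\alpha_{\mathbb Rv}(u)$ can be computed in the model generated by $(u,v)$, so they depend only on the joint law of $(u,v)$.

The finitely many variables constructed in Step 3 all lie in one such $W$, of dimension at least three. Let $B$ be the form given by Lemma A.3 on that space. Suppose that $Z$ is symmetric about some point and independent of $v$. Reflecting $Z$ preserves the joint law and changes the signs of $\ell_v(Z)$ and $\ell_Z(v)$. Hence

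$$
B(Z,v)=B(v,Z)=0. \tag{8}
$$

*Step 2: two couplings.* Call $u'$ a *replacement of $u$ given $v$* if $u'=u+Z-Z'$, where $Z$ and $Z'$ have the same symmetric law and each is independent of $v$. By (8), a replacement within $W$ preserves $B(u,v)$ and $B(v,u)$. It also preserves $\operatorname{Cov}(u,v)$.

(a) *If $0\le u\le1$, then $u$ can be replaced by an indicator with the same mean.* Let $U$ be uniform on $[0,1)$ and independent of $(u,v)$. The fractional part $U'$ of $u+U$ is uniform and independent of $(u,v)$, and $\lfloor u+U\rfloor=u+U-U'$. This is the usual device of randomized rounding.

(b) *If $E(e^{|u|/c}\,|\,v)\le C$ almost surely, for constants $c,C>0$, then $u$ can be replaced by a bounded variable.* Let $L$ be a new independent Laplace variable, with density $f_c(x)=e^{-|x|/c}/(2c)$ and distribution function $G$. We have

$$
e^{-|u|/c}\le f_c(x-u)/f_c(x)\le e^{|u|/c}. \tag{9}
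$$

By (9) and Jensen's inequality, the conditional density of $u+L$ given $v$ lies between $f_c/C$ and $Cf_c$. Let $G_v$ be the corresponding distribution function, and put $L'=G^{-1}(G_v(u+L))$. Then $L'$ has law $G$ and is independent of $v$. Also,

$$
|\operatorname{logit}G_v(x)-\operatorname{logit}G(x)|\le2\log C,\qquad |\operatorname{logit}G(x)-x/c|\le\log2 .
$$

Hence $|u+L-L'|\le2c\log(2C)$. Note that $L'$ lies in the span of $u$, $L$ and a bounded variable, as Step 1 requires.

*Step 3: the projection.* Let $u,v\in\mathbb R^m$, with $v\ne0$ and $\operatorname{Cov}(u,v)=0$. Choose $c$ with $Ee^{(|u|+|v|)/c}<\infty$. Put $v_1=v+L_0$, where $L_0$ is independent with density $f_c$. Then $\operatorname{Cov}(u,v_1)=0$, and $B(u,v_1)=B(u,v)$ by (8). Bayes' formula and (9) give

$$
E(e^{|u|/c}\,|\,v_1)\le \frac{Ee^{(|u|+|v|)/c}}{Ee^{-|v|/c}} .
$$

Apply (b) to $u$ given $v_1$, rescale the result into $[0,1]$, and apply (a). This produces an indicator $I$. Since $I$ takes at most two values, $E(e^{|v_1|/(2c)}\,|\,I)$ is bounded. The same three operations applied to $v_1$ given $I$ produce an indicator $J$. By construction, $\operatorname{Cov}(I,J)=0$, and $B(I,J)$ is a positive multiple of $B(u,v)$.

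Uncorrelated indicators are independent. Let $I'$ be the replacement (a) of the constant $EI$ given $J$. Then $B(I',J)=0$, and $(I',J)$ has the same law as $(I,J)$. Whether $B$ vanishes depends only on the joint law, so $B(I,J)=0$. Hence $\ell_v(u)=0$.

Thus $\ker\ell_v$ contains the hyperplane $v^\perp$ of $\mathbb R^m$, and so equals it. By (7), $\ker\Pi_V\subset\bigcap_{0\neq v\in V}\ker\ell_v=V^\perp$. The dimensions agree, so $\Pi_V$ is the orthogonal projection. This conclusion holds in every model, including the enlarged ones.

*Step 4: the functional.* It suffices to consider $u\perp V$. Adjoin an independent symmetric random sign $\zeta$, and put $V'=V+\mathbb R\zeta$. Then $\Pi_{V'}u=0$, so (7) gives

$$
\alpha_V(u)=\alpha_{V'}(u)=\alpha_{\mathbb R\zeta}(u).
$$

On variables independent of $\zeta$, the linear functional $\alpha_{\mathbb R\zeta}$ depends only on the law of its argument. It is therefore unchanged by replacements constructed independently of $\zeta$. Applying (b) with constant $v$, rescaling, and applying (a) turns $u$ into an indicator $I$. This has the same law as the replacement (a) of the constant $EI$, on which the functional vanishes. Hence $\alpha_V(u)=0$. ∎

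**Proof of Proposition 2.** Let $\mathcal N=\{\mathrm N(x,1):x\in\mathbb R\}$, and identify $\mathcal M^*$ with $\mathcal E=\mathcal M^*\times\{0\}$. By Lemma A.1, it suffices to prove

$$
K_{\mathcal M,\mathcal M^*}(\theta,\cdot)=K_{\mathcal M^*\times\mathcal N,\,\mathcal E}\big((\tau(\theta),\sqrt{2D(\theta)}),\,\cdot\,\big). \tag{10}
$$

Take $h\in C^1_b(\mathcal E)$ and put $H=K_{\mathcal M\times\mathcal N,\mathcal E}\,h$. For $\xi\in\mathcal M\times\mathcal N$, let $\mathcal F_\xi$ be the smallest submodel containing $\mathcal E$ and $\xi$. By (4),

$$
H=K_{\mathcal M\times\mathcal N,\mathcal F_\xi}\big(H|_{\mathcal F_\xi}\big).
$$

Lemmas A.2 and A.4, applied at $\xi\in\mathcal F_\xi$, show that $\partial_uH(\xi)=0$ whenever $u$ is Fisher-orthogonal at $\xi$ to the direction space of $\mathcal F_\xi$.

Equation (10) is trivial for $\theta\in\mathcal M^*$, so let $\theta\notin\mathcal M^*$. Write $\tau=\tau(\theta)$ and $\Delta=\mu(\tau)-\mu(\theta)$. For $0\le s\le1$, define $\theta_s$ by $\mu(\theta_s)=\mu(\theta)+s\Delta$. The function $k(s)=KL(\theta_s,\tau)$ is strictly convex with minimum $k(1)=0$, so it is strictly decreasing. Its derivative is $(\theta_s-\tau)^T\Delta$. Put

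$$
x_s=\{2(k(0)-k(s))\}^{1/2},\qquad \xi_s=(\theta_s,x_s).
$$

This path is continuous on $[0,1]$ and smooth on $(0,1]$. The Fisher inner product of its velocity with a vector $(v,c)$ is $v^T\Delta+c\,x_s'$.

The direction space of $\mathcal F_{\xi_s}$ is spanned by $V\times\{0\}$ and $(\theta_s-\tau,x_s)$. On $V\times\{0\}$ the inner product vanishes by (2). On the last vector it equals $k'(s)+x_sx_s'=0$. So $H(\xi_s)$ is constant, and

$$
H(\theta,0)=H\big(\tau,\sqrt{2D(\theta)}\big).
$$

The first point lies in $\mathcal M\times\{0\}$, which is equivalent to $\mathcal M$, and the second lies in $\mathcal M^*\times\mathcal N$. Kernels do not depend on the full model, and $C^1_b$ functions determine finite measures. This proves (10). ∎

**Proof of Theorem 1.** Suppose that $\Phi$ is coherent. Applying (A3) to point masses gives

$$
K_{\mathcal M^*\times\mathcal N,\mathcal E}((\lambda,x),\cdot)=w_{\mathcal M^*}(\lambda,x)\,\varepsilon_\lambda .
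$$

Applying it to $\frac12(\varepsilon_\lambda+\varepsilon_{\lambda'})\otimes\varepsilon_x$ shows that the weight does not depend on $\lambda$. By (10),

$$
K_{\mathcal M,\mathcal M^*}(\theta,\cdot)=\omega_{\mathcal M^*}(D(\theta))\,\varepsilon_{\tau(\theta)},
$$

where $\omega_{\mathcal M^*}$ is positive, continuous and bounded on $[0,\infty)$, and is the same for models equivalent under (A1).

Let $\mathcal M_1,\mathcal M_2$ be any two models. Apply (4) at the point $(\lambda_1,\lambda_2,x)$ to the chain

$$
\mathcal M_1\times\{\lambda_2\}\times\{0\}\;\subset\;\mathcal M_1\times\mathcal M_2\times\{0\}\;\subset\;\mathcal M_1\times\mathcal M_2\times\mathcal N .
$$

This gives $\omega_{\mathcal M_1}=\omega_{\mathcal M_1\times\mathcal M_2}$, and by symmetry both equal $\omega_{\mathcal M_2}$. So one function $\omega$ serves for all models.

Now apply (4) to $\mathcal N\times\{(0,0)\}\subset\mathcal N^2\times\{0\}\subset\mathcal N^3$. We obtain $\omega(s+s')=\omega(s)\omega(s')$ for all $s,s'\ge0$. Continuity gives $\omega(s)=e^{-ts}$, and boundedness gives $t\ge0$. Hence $\Phi=\Phi^t$. Uniqueness of $t$ follows from uniqueness of the kernel.

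Conversely, consider $\Phi^t$ with $t\ge0$. The weight lies in $(0,1]$, so (1) always defines a proper prior.

- (A1) holds because divergences are determined by the laws of the canonical statistic.
- For $\mathcal M^{**}\subset\mathcal M^*$, identity (3) gives $\tau^{**}=\tau^{**}\circ\tau^*$ and $D^{**}=D^*+D^{**}\circ\tau^*$. Also $\tau^*(\theta)=\theta$ and $D^*(\theta)=0$ on $\mathcal M^*$. This proves (A2).
- In (A3), $\tau(\delta,\phi)=(\delta,\phi_0)$, and $D$ depends on $\phi$ alone.
- (A4) holds because the right side of (1) is linear in $\pi$ and nonzero.
- The implicit function theorem, applied to (2), shows that $\tau$ and $D$ are smooth in $\theta$ and the submodel. Together with boundedness of the weight, this gives (A5). ∎

**Proof of Proposition 3.** Choose affine coordinates in which $\mathcal M^*=\{\phi=0\}$, where $\phi$ consists of the last $r$ natural parameters. Put $\lambda=\tau(\theta)$. By (2), $\lambda$ is a smooth reparametrization of the first $m-r$ mean parameters. So $(\lambda,\phi)$ is a global coordinate system, the mixed parametrization of Barndorff-Nielsen (1978).

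Along a curve with $\lambda$ fixed, these mean parameters are constant, so the curve is Fisher-orthogonal to $\mathcal M^*$. The information at $(\lambda,0)$ is therefore block diagonal. Its blocks are the information of $\mathcal M^*$ and a positive definite matrix $J(\lambda)$. Writing $\pi(\lambda,\phi)$ for the prior density in these coordinates, we have

$$
\pi^{\mathrm{JC}}(\lambda)\propto\pi(\lambda,0)\,|J(\lambda)|^{-1/2},\qquad D(\lambda,\phi)=\tfrac12\phi^TJ(\lambda)\phi+O(|\phi|^3),
$$

the expansion being uniform for $\lambda\in C$.

Choose $\eta,c>0$ such that $C\times\{|\phi|\le\eta\}$ lies in the coordinate domain and $D\ge c|\phi|^2$ there. Next, $KL(\cdot,\lambda)$ is convex in the mean parameter and vanishes only at $\lambda$. Outside a small ball about $\mu(\lambda)$, it is thus at least its minimum on the boundary of that ball. By compactness of $C$, there is $c'>0$ such that $D\ge c'$ whenever $\lambda\in C$ and $|\phi|>\eta$.

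The density of $\pi^t$ is proportional to

$$
q_t(\lambda)=t^{r/2}\int e^{-tD(\lambda,\phi)}\,\pi(\lambda,\phi)\,d\phi .
$$

The region $|\phi|>\eta$ contributes at most $t^{r/2}e^{-tc'}$ in $L^1(C)$. On the remaining region, substitute $\phi=x/\sqrt t$ and use dominated convergence. It follows that $q_t$ converges in $L^1(C)$ to a positive constant times $\pi(\lambda,0)|J(\lambda)|^{-1/2}$. Normalizing on $C$ completes the proof. ∎
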